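# STRONG OVERTAKING OPTIMALITY IN SEMI-MARKOV CONTROL MODELS WITH INFINITE MEAN HOLDING TIMES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns semi-Markov control models (SMCMs) in which holding times may have infinite mean. We ask how much a stationary policy loses in total, rather than per unit time, against a controller who knows the planning horizon $t$ in advance. A policy whose loss tends to zero as $t\to\infty$ is called *strongly overtaking optimal* [7, Ch. 10]. In discrete time this is usually too much to ask, because a controller who knows the horizon can postpone costs beyond it. See [14] for a counterexample on overtaking optimality, and [7,8] for positive results under weaker criteria.

Our starting point is Vega-Amaya [15], who approaches the average cost problem on Borel spaces through vanishing discounts. He assumes bounded mean holding times and uses a Tauberian lemma in which the expected $n$th decision epoch grows like $n^s$, $s\ge1$. His last remark leaves open how to handle unbounded means. Finite means are also assumed in [5,9,13]. We go to the extreme case of infinite means, where the ratio criterion of [15] is no longer defined. For instance, tails of order $t^{-1/s}$ with $s>1$ produce epochs of order $n^s$. It turns out that such holding times make a much stronger form of optimality attainable. We prove three results.

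a) In a finite model whose holding-time tails are asymptotically proportional to one non-integrable tail, replace the mean holding times in the optimality equation by the proportionality constants. A unichain stationary policy that is the strict minimizer in this equation, and has a positive constant in its recurrent class, is strongly overtaking optimal (Theorem (5.1)). If all stationary policies are irreducible and all constants are positive, such a policy exists for every cost rate outside finitely many hyperplanes.

b) Suppose that all holding times have one law $G$ and that costs are paid at decision epochs. If $G$ has infinite mean, a strongly overtaking optimal stationary policy exists in *every* finite model. One also exists in Borel models with unbounded costs and non-compact constraint sets, under continuity, inf-compactness, drift and minorization conditions. Nothing else is required of $G$. For each $G$ with finite mean, existence fails in a two-state model (Theorem (5.3)).

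c) In the setting of (b), with a drift condition and a constant gain, consider the statement that the centered finite-horizon and discounted values converge in norm together, and to the same limit. This Tauberian theorem holds for all models if and only if

$$\liminf_{t\to\infty}\ \frac{t\,(1-G(t))}{\int_0^t(1-G(s))\,ds}>0 \tag{1.1}$$

(Theorem (5.4)).

To our knowledge these results are new. The uniform Tauberian theorems of Lehrer and Sorin [11] and Ziliotto [17] compare values *per stage* under a deterministic clock. Here the error in the *total* cost tends to zero, and part (c) shows that this is impossible in general for such a clock. Ley, Topp and Yangari [12] give partial convergence results for a related problem with a fractional time derivative, which we do not treat.

We borrow three devices. Freezing the discount factor on blocks comes from [17]. Invariant and sub-invariant half-lines come from [10] and [4]. The contraction used for the optimality equation comes from [16]. No result of [15] is used.

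Section 2 describes the model. Section 3 defines the criteria and states two renewal lemmas. Section 4 treats the discounted problem, and Section 5 contains the main theorems. Technical proofs and the two counterexamples are in the Appendix.

## 2. The semi-Markov control model

For a distribution function $\Gamma$ on $[0,\infty)$ we write $\bar\Gamma:=1-\Gamma$. A nonnegative, nondecreasing, right-continuous function $M$ on $[0,\infty)$ is identified with the measure that gives mass $M(t)$ to $[0,t]$. We put

$$(\phi*M)(t):=\int_{[0,t]}\phi(t-s)\,M(ds).$$

*Definition* (2.1). An SMCM consists of:

a. Borel spaces $X$ and $A$, and sets $A(x)\subset A$ such that $K:=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map;

b. a Borel transition law $Q(dy|x,a)$ and Borel holding-time laws $F(ds|x,a,y)$ on $[0,\infty)$;

c. Borel functions $D,d:K\to[0,\infty)$, the lump cost and the cost rate.

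At the epoch $T_n$, with $T_0=0$, the controller observes $x_n$ and chooses $a_n\in A(x_n)$. The pair $(x_{n+1},\delta_{n+1})$ is drawn from $Q(dy|x_n,a_n)F(ds|x_n,a_n,y)$, and $T_{n+1}=T_n+\delta_{n+1}$.

Policies are universally measurable. They may randomize and use the whole history, including past holding times. A stationary policy is a Borel map $f$ with $f(x)\in A(x)$, and a subscript $f$ means that $a=f(x)$ is substituted. We write

$$Qu(x,a):=\int u(y)Q(dy|x,a),\qquad H(t|x,a):=\int F(t|x,a,y)Q(dy|x,a).$$

The following regularity condition, taken from [15], is in force throughout.

*Assumption* (2.2). For some $\theta>0$, $\inf_K\bar H(\theta|x,a)>0$.

It gives $\Delta:=\sup_K\int e^{-s}H(ds|x,a)<1$. Hence $P^\pi_x[T_n\le t]\le e^t\Delta^n$ for every policy $\pi$.

We study two classes of models.

*Assumption* (2.3) (proportional tails). The sets $X$ and $A$ are finite. There is a law $G$ with infinite mean such that, for all $(x,a,y)$,

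$$w(x,a,y):=\lim_{t\to\infty}\bar F(t|x,a,y)/\bar G(t)$$

exists in $[0,\infty)$. We put $w(x,a):=\sum_y w(x,a,y)Q(y|x,a)$.

*Assumption* (2.4) (common law).

a. $d\equiv0$, and $F(\cdot|x,a,y)=G$ for all $(x,a,y)$, where $G(0)<1$.

b. There are a Borel function $W\ge1$ on $X$ and constants $\rho\in[0,1)$, $b\ge0$ such that $QW\le\rho W+b$ on $K$.

c. $\|D_{f_0}\|<\infty$ for some stationary policy $f_0$, where $\|u\|:=\sup_X|u|/W$.

The choice $W\equiv1$ always satisfies (b). We denote by $B_W$ the universally measurable functions of finite norm, and we put $c:=1+b/(1-\rho)$.

*Remark* (2.5). Assumption (2.4) also covers holding times made of a bounded, controlled number of independent phases, that is,

$$F(\cdot|x,a,y)=\sum_{j=1}^Jp_j(x,a,y)G^{*j}.$$

Adjoin costless, uncontrolled states $(y,j)$, $1\le j<J$, leading to $(y,j-1)$, where $(y,0):=y$. From $(x,a)$, move to $(y,j-1)$ with probability $p_j(x,a,y)Q(dy|x,a)$. Now all holding times have law $G$, and the optimal costs and the costs of stationary policies from the original states are unchanged. The hypotheses below then refer to the enlarged model, which is finite if the original one is.

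## 3. Performance criteria

The **expected cost up to time** $t$ and the $\alpha$-**discounted cost** are

$$V(t,\pi,x):=E^\pi_x\sum_{n:\,T_n\le t}\big[D(x_n,a_n)+d(x_n,a_n)\min(\delta_{n+1},t-T_n)\big],$$

$$V_\alpha(\pi,x):=\alpha\int_0^\infty e^{-\alpha t}V(t,\pi,x)\,dt. \tag{3.1}$$

Their infima over $\pi$ are $V(t,x)$ and $V_\alpha(x)$. A policy that nearly attains $V(t,x)$ may depend on $t$. We omit $x$ when referring to these quantities as functions on $X$.

*Definition* (3.1). A policy $\pi$ is **strongly overtaking optimal** if $V(t,\pi,x)-V(t,x)\to0$ as $t\to\infty$, for every $x\in X$.

Put $\tau_t(x,a):=\int_0^t\bar H(s|x,a)ds$ and

$$\mathcal Qu(t,x,a):=\int_XQ(dy|x,a)\int_{[0,t]}u(t-s,y)F(ds|x,a,y).$$

Taking the remaining time as part of the state gives a model with nonnegative costs. By [1, Ch. 9], its optimal cost $V$ is universally measurable and satisfies

$$V(t,x)=\inf_{a\in A(x)}\{D(x,a)+d(x,a)\tau_t(x,a)+\mathcal QV(t,x,a)\}. \tag{3.2}$$

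The function $V(t,f,x)$ satisfies the same equation with $a=f(x)$.

For a law $G$ with $G(0)<1$, let $U:=\sum_{n\ge0}G^{*n}$ and $m(t):=\int_0^t\bar G(s)ds$. We use Blackwell's renewal theorem in the following form [6, Ch. XI]: *if the mean is infinite, then $U(t+s)-U(t)\to0$ for each $s$*, whether or not $G$ is arithmetic. The next two lemmas are proved in the Appendix.

LEMMA (3.2). a. *$U*G=U-1$, $\ \bar G*U=1$, and $U(t)\ge t/m(t)$ for $t>0$.*

b. *If $G$ has infinite mean, then $1_{[0,s]}*U$, for each $s$, and $|\bar G*G-\bar G|*U$ tend to zero at infinity.*

LEMMA (3.3). *Let Assumption (2.3) hold. Suppose that $Q_f$ has a single recurrent class, and that its invariant distribution $\mu$ satisfies $\mu(w_f)>0$. Put $U_{xy}(t):=E^f_x\#\{n:T_n\le t,\ x_n=y\}$. Then, as $t\to\infty$:*

a. *$U_{xy}(t+s)-U_{xy}(t)\to0$ for each $s$;*

b. *$(\bar\Gamma*U_{xy})(t)\to\omega\,\mu(y)/\mu(w_f)$ for every law $\Gamma$ with $\bar\Gamma/\bar G\to\omega\in[0,\infty)$.*

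## 4. The discounted case

Assumption (2.4) holds throughout this section. Define

$$Lu(x):=\inf_{a\in A(x)}\{D(x,a)+Qu(x,a)\},\qquad L_fu:=D_f+Q_fu.$$

The operator $L$ is monotone and concave. It maps bounded subsets of $B_W$ to norm-bounded sets, and $\|Lu-Lu'\|\le c\|u-u'\|$. Equation (3.2) becomes

$$V(t)=L\big((V*G)(t)\big).$$

Using $f_0$ we see that $\|V(t)\|\le c\|D_{f_0}\|U(t)$.

Let $v_\lambda$ and $v_\lambda(f)$ be the optimal cost and the cost of $f$ in the discrete-time model $(X,A,Q,D)$ with discount factor $1-\lambda$. Then $v_\lambda\in B_W$ and $v_\lambda=L((1-\lambda)v_\lambda)$. Moreover,

$$V_\alpha=v_\lambda,\qquad V_\alpha(f)=v_\lambda(f),\qquad\text{where }\lambda=1-\int e^{-\alpha s}G(ds).$$

For the first identity, note that both functions solve the same optimality equation, whose solution in $B_W$ is unique by the next lemma. Letting $\alpha\downarrow0$ is therefore the same as letting $\lambda\downarrow0$.

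The next lemma and Proposition (4.4) are proved in the Appendix.

LEMMA (4.1). *Let $P$ be a substochastic kernel on a Borel space $S$, with $P^n1\to0$ pointwise. Let $u_s,\phi_s\in B_W$, $s\in S$, be jointly universally measurable and bounded in norm, and suppose that $u_s=L((Pu)_s)$. If $e\ge0$ is Borel and*

$$\phi_s\le L((P\phi)_s)+e(s)W\qquad\forall s\in S,$$

*then $\phi_s\le u_s+cW\sum_{n\ge0}P^ne(s)$. The same holds with both inequalities reversed and $e$ replaced by $-e$. One may replace $L$ by $L$ minus a constant, or by $L_f$ when $D_f\in B_W$.*

Two choices of $P$ will recur. If $S$ is a single point and $P=1-\lambda$, the sum is $e/\lambda$. If $S$ is a bounded interval $[0,t^*]$ and $P\phi=\phi*G$, the sum is $e*U$.

*Assumption* (4.2). There are $g,z\in B_W$ such that:

a. $\|v_\lambda-g/\lambda-z\|\to0$ as $\lambda\downarrow0$;

b. $L(z+Mg)\ge z+(M+1)g$ for all sufficiently large $M$.

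If $g$ is constant, (b) follows from (a), since letting $\lambda\downarrow 0$ in the optimality equation gives $Lz=z+g$. The following standard conditions allow unbounded costs and non-compact constraint sets.

*Assumption* (4.3).

a. $\{a\in A(x):D(x,a)\le r\}$ is compact for all $x$ and $r$.

b. $Qu(x,a)$ is continuous in $a$, for $u=W$ and for every bounded Borel $u$.

c. There are a probability measure $\nu$ with $\nu(W)<\infty$, and a Borel function $\chi:K\to[0,1]$ continuous in $a$, such that $\hat Q:=Q-\chi\,\nu$ is a nonnegative kernel and $\hat QW\le\rho W$.

PROPOSITION (4.4). *Suppose that $X$ and $A$ are finite, or that Assumption (4.3) holds. Then Assumption (4.2) holds, and there is a stationary policy $f$, not depending on $G$, with $\|v_\lambda(f)-v_\lambda\|\to0$.*

## 5. The undiscounted case

We now state the main results. In the first, the holding-time laws depend on the state, the action and the next state, and both kinds of cost are allowed.

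THEOREM (5.1). *Let Assumption (2.3) hold. Put $C:=dw$ if $d\not\equiv0$, and $C:=D$ if $d\equiv0$. Let $f$ be as in Lemma (3.3). Suppose that there are a number $g$ and a function $h$ such that*

$$h(x)\le C(x,a)-g\,w(x,a)+Qh(x,a)\qquad\forall(x,a)\in K, \tag{5.1}$$

*with equality if and only if $a=f(x)$. Then $f$ is strongly overtaking optimal.*

Relation (5.1) is the usual semi-Markov optimality equation with the tail weights $w$ in place of the mean holding times.

COROLLARY (5.2). *Let Assumption (2.3) hold, with $w>0$ on $K$ and every $Q_f$ irreducible. Then a strongly overtaking optimal stationary policy exists for every $D$ and every $d$ outside a finite union of hyperplanes. When $d\equiv0$, one exists for every $D$ outside a finite union of hyperplanes.*

For a common law, neither strictness nor finiteness is needed.

THEOREM (5.3). *Let Assumptions (2.4) and (4.2) hold, and let $G$ have infinite mean.*

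a. *A stationary policy $f$ satisfies $\|V(t,f)-V(t)\|\to0$ as $t\to\infty$ if and only if $\|V_\alpha(f)-V_\alpha\|\to0$ as $\alpha\downarrow0$. In that case*

$$\|V(t)-gU(t)-z\|\to0.$$

b. *In particular, under Assumption (2.4) with $G$ of infinite mean, every finite model and every model satisfying Assumption (4.3) has a strongly overtaking optimal stationary policy. One policy serves for all such $G$.*

*The condition on the mean is necessary:*

c. *For each $G$ with finite positive mean, there is a model with two states and at most two actions per state, satisfying Assumption (2.4), in which no policy of any kind is strongly overtaking optimal.*

The third result does not assume that any optimal policy exists.

THEOREM (5.4). *Let $G(0)<1$.*

a. *If $G$ satisfies (1.1), then for every model satisfying Assumption (2.4), every constant $g$ and every $z\in B_W$,*

$$\lim_{\lambda\downarrow0}\|v_\lambda-g/\lambda-z\|=0\iff\lim_{t\to\infty}\|V(t)-gU(t)-z\|=0. \tag{5.2}$$

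b. *If $G$ does not satisfy (1.1), there is a countable model with deterministic state transitions and $W\equiv1$ in which, for some $g$ and $z$, the right side of (5.2) holds and the left side fails.*

*Proof of Theorem* (5.1). *Step 1: a deviation from $f$ is costly when much time remains.*

For a function $k$ on $K$, put $g_k:=\mu(k_f)/\mu(w_f)$. Let $h_k$ solve $h_k-Q_fh_k=k_f-g_kw_f$; it is unique up to a constant. Put

$$\Phi_k:=k-g_kw+Qh_k-h_k.$$

The hypothesis says that $\Phi_C>0$ off the graph of $f$. Since the kernel of $I-Q_f$ consists of the constants, we have the following fact.

(∗) If $\Psi_t=k-g_kw+Qu_t-u_t+o(1)$ on $K$, and $\Psi_t$ vanishes on the graph of $f$, then $u_t\to h_k$ modulo constants. Hence $\Psi_t\to\Phi_k$.

Split $V(t,f,x)=V^D(t,x)+V^d(t,x)$ into lump and running costs, and put

$$\Psi^D:=D+\mathcal QV^D-V^D,\qquad\Psi^d:=d\,\tau_t+\mathcal QV^d-V^d.$$

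Both vanish on the graph of $f$. For $u=V^D$ or $V^d$, Fubini's theorem gives

$$\mathcal Qu(t,x,a)=\sum_yQ(y|x,a)\,u(t,y)-\sum_yQ(y|x,a)\big(\bar F(\cdot|x,a,y)*u(\cdot,y)\big)(t). \tag{5.3}$$

We have $V^D(\cdot,y)=\sum_{y'}D_f(y')U_{yy'}$. By Lemma (3.3)(b), the last sum in (5.3) then tends to $g_Dw(x,a)$. So (∗) gives $\Psi^D\to\Phi_D$.

The function $V^d(\cdot,y)$ has the bounded density

$$\sum_{y'}d_f(y')\,\big(\bar H(\cdot|y',f(y'))*U_{yy'}\big),$$

which tends to $g_{dw}$ by the same lemma. Since $m(t)\to\infty$, the last sum in (5.3) is now $(g_{dw}w(x,a)+o(1))m(t)$. Also $\tau_t=(w+o(1))m(t)$. Applying (∗) with $u_t=V^d(t,\cdot)/m(t)$ gives $\Psi^d/m(t)\to\Phi_{dw}$.

Put $\Psi:=\Psi^D+\Psi^d$. In both cases of the theorem, there are $\eta>0$ and $t_1$ such that

$$\Psi(t,x,a)\ge\eta\qquad\text{for }t\ge t_1,\ a\ne f(x). \tag{5.4}$$

*Step 2: the loss is bounded.* By (3.2), the loss $R(t,x):=V(t,f,x)-V(t,x)\ge0$ satisfies

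$$R(t,x)=\max_{a\in A(x)}\{\mathcal QR(t,x,a)-\Psi(t,x,a)\}. \tag{5.5}$$

Let $B:=\max_xV(t_1,f,x)$ and $Y:=(R-B)^+$. Then $Y=0$ for $t\le t_1$, and (5.4) and (5.5) give $Y\le\max_a\mathcal QY$ for all $t$. On any interval $[0,t^*]$, the finite supremum of $e^{-t}Y(t,x)$ is therefore at most $\Delta$ times itself. Hence $R\le B$.

*Step 3: the loss vanishes.* Let $\bar R:=\limsup_t\max_xR(t,x)$. Since $R$ is bounded, $\limsup_t\mathcal QR(t,x,a)\le\bar R$. Put $r:=(\bar R-\eta/2)^+$. By (5.4) and (5.5), there is $t_2$ such that

$$R\le\max(r,\mathcal Q_fR)\qquad\text{for }t\ge t_2.$$

So $Y':=(R-r)^+$ satisfies $Y'\le B\,1_{[0,t_2]}+\mathcal Q_fY'$ for all $t$. Iterating, we get

$$Y'(t,x)\le B\,E^f_x\#\{n:t-t_2\le T_n\le t\}.$$

The right side tends to zero by Lemma (3.3)(a). Thus $\bar R\le(\bar R-\eta/2)^+$, which forces $\bar R=0$. ∎

*Proof of Corollary* (5.2). Let $\mu_f$ be the invariant distribution of $Q_f$. The linear functionals $C\mapsto g_f:=\mu_f(C_f)/\mu_f(w_f)$ are distinct, because each is supported exactly by the graph of $f$. So for $C$ outside finitely many hyperplanes, $g_f$ has a unique minimizer $f$.

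Define $\Phi_C$ for this $f$ as above. If $f'$ differs from $f$ only in choosing $a$ at $x$, then

$$\mu_{f'}(x)\,\Phi_C(x,a)=\mu_{f'}(w_{f'})\,(g_{f'}-g_f)>0.$$

Hence Theorem (5.1) applies. Finally, $d\mapsto dw$ is a linear bijection. ∎

In the setting of Theorem (5.3) there is no gap such as (5.4), and a competitor might gain a little at each of many stages. The next lemma excludes this by using the concavity of $L$.

LEMMA (5.5). *Let Assumption (2.4) hold, let $G$ have infinite mean, and let $g,z\in B_W$ satisfy Assumption (4.2)(b). Then, for each $\lambda\in(0,1)$,*

$$\limsup_{t\to\infty}\big\|(V(t)-gU(t)-z)^-\big\|\le c^2\|v_\lambda-g/\lambda-z\|.$$

*If $D_f\in B_W$, $Q_fg=g$ and $L_fz=z+g$, then also*

$$\limsup_{t\to\infty}\|V(t,f)-gU(t)-z\|\le c^2\|v_\lambda(f)-g/\lambda-z\|.$$

*Proof.* Put $y:=v_\lambda-g/\lambda-z$ and $p(t):=\bar G(t)/\lambda$, and define

$$\phi_t:=U(t)g+z+p(t)y.$$

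By Lemma (3.2)(a),

$$(\phi*G)(t)=(U(t)-1)g+(1-\lambda p(t))z+(p*G)(t)\,y.$$

For large $t$ we have $p(t)<1$. Define $M=M(t)$ by $U=p/\lambda+(1-p)(M+1)$. Then $M(t)\to\infty$, so there is $t_0$ such that Assumption (4.2)(b) applies to $M(t)$ for all $t\ge t_0$. For these $t$, concavity gives

$$\phi_t=p\,v_\lambda+(1-p)\big(z+(M+1)g\big)\le L\big(p(1-\lambda)v_\lambda+(1-p)(z+Mg)\big). \tag{5.6}$$

The argument of $L$ in (5.6) equals $(U-1)g+(1-\lambda p)z+(1-\lambda)p\,y$. Its distance from $(\phi*G)(t)$ is at most $(\bar G+|p*G-p|)\|y\|$. Therefore $\phi_t\le L((\phi*G)(t))+e(t)W$ for all $t\ge0$, where

$$e:=c\|y\|\big(\bar G+\lambda^{-1}|\bar G*G-\bar G|\big)+B\,1_{[0,t_0]}$$

and $B$ is a suitable constant. By Lemma (3.2), $(e*U)(t)\to c\|y\|$. The first claim now follows from Lemma (4.1), since $p(t)\to0$.

For $L_f$, relation (5.6) is an equality. So both halves of Lemma (4.1) apply, and they give the second claim. ∎

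*Proof of Theorem* (5.3). Lemma (5.5) and Assumption (4.2)(a) give

$$\|(V(t)-gU(t)-z)^-\|\to0. \tag{5.7}$$

Suppose that $\|v_\lambda(f)-v_\lambda\|\to0$. Then $D_f\in B_W$, since $0\le D_f\le v_\lambda(f)$. Insert $v_\lambda(f)=g/\lambda+z+o(1)$ into $v_\lambda(f)=L_f((1-\lambda)v_\lambda(f))$. This gives first $Q_fg=g$ and then $L_fz=z+g$. By Lemma (5.5),

$$\|V(t,f)-gU(t)-z\|\to0.$$

Together with (5.7) and $V(t)\le V(t,f)$, this proves the "if" part of (a) and the expansion of $V(t)$.

Conversely, suppose that $\|V(t,f)-V(t)\|\to0$. Again $D_f\in B_W$, so this norm is bounded in $t$. By (3.1),

$$0\le V_\alpha(f)-V_\alpha\le\alpha\int_0^\infty e^{-\alpha t}\big(V(t,f)-V(t)\big)dt,$$

and the right side tends to zero in norm.

Part (b) follows from (a) and Proposition (4.4). Part (c) is proved in the Appendix. ∎

*Proof of Theorem* (5.4)(a). Put $L':=L-g$, $z_\lambda:=v_\lambda-g/\lambda$ and $u_t:=V(t)-gU(t)$. Then

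$$z_\lambda=L'((1-\lambda)z_\lambda),\qquad u_t=L'((u*G)(t)).$$

Condition (1.1) forces an infinite mean. Choose $\kappa\in(0,1]$ and $t_*$ such that $r\bar G(r)\ge\kappa m(r)$ for $r\ge t_*$. Since $m(r)\ge(r/2)\bar G(r/2)$ and $U(\ell)\ge\ell/m(\ell)$, we obtain

$$\bar G(r/2)\le\frac2\kappa\,\bar G(r),\qquad U(\ell)\bar G(r)\ge\frac{\kappa\ell}r\qquad(r\ge t_*,\ 0<\ell\le r). \tag{5.8}$$

Below, $\delta$ denotes a random variable with law $G$.

*Step 1: from discounted to finite-horizon values.* Suppose that $z_\lambda\to z$ in norm. Fix $\varepsilon\in(0,1)$, and take $t_0\ge t_*$ so large that $\bar G(t_0)<1$ and

$$\eta:=\sup\{\|z_\lambda-z\|:\lambda\le\bar G(t_0)\}\le1.$$

For $t\ge t_0$, let $\lambda(t)$ be the largest integer power of $1+\varepsilon$ not exceeding $\bar G(t)$, and put $\phi_t:=z_{\lambda(t)}$. For $t<t_0$, put $\phi_t:=z$.

For $t\ge t_0$, let $q(t)$ be the probability that $\delta\le t$ and that either $t-\delta<t_0$ or $\lambda(t-\delta)\ne\lambda(t)$. For $t<t_0$, put $q(t):=0$. For $t\geq t_0$ we have

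$$(\phi*G)(t)-(1-\lambda(t))\phi_t=\int_{[0,t]}(\phi_{t-s}-\phi_t)G(ds)+(\lambda(t)-\bar G(t))\phi_t.$$

It follows that, for all $t$ and some constant $B$,

$$\|\phi_t-L'((\phi*G)(t))\|\le c\big(2\eta\,q(t)+\varepsilon(\|z\|+1)\bar G(t)\big)+B\,1_{[0,t_0]}(t). \tag{5.9}$$

The sequence $\lambda(t-T_n)$ is monotone in $n$. So $(q*U)(t)$ is at most the expected number of distinct values it takes while $t-T_n\ge t_0$.

Divide these epochs into rounds. A round that starts with remaining time $r\ge t_0$ lasts while the remaining time is at least $r/2$. By (5.8), a round contains at most $2+\log(2/\kappa)/\log(1+\varepsilon)$ distinct values. It ends with a holding time that passes the horizon with probability at least $U(r/2)\bar G(r)\ge\kappa/2$. The expected number of rounds is therefore at most $2/\kappa$. Thus $q*U\le C_\varepsilon$, where $C_\varepsilon$ does not depend on $t_0$.

Now (5.9) and Lemmas (4.1) and (3.2) give

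$$\limsup_t\|u_t-z\|\le c^2\big(2\eta C_\varepsilon+\varepsilon(\|z\|+1)\big).$$

Let $t_0\to\infty$, so that $\eta\to0$, and then let $\varepsilon\to0$.

*Step 2: from finite-horizon values to a sequence of discounts.* Suppose that $u_t\to z$ in norm, so that $B:=\sup_t\|u_t\|<\infty$. Fix $\varepsilon>0$ and an integer $n\ge1$ with $(1+\varepsilon)^n\ge2/\kappa$.

For large $k$, cut $[2^k,2^{k+1}]$ into $n$ intervals of length $2\ell$, where $\ell:=2^k/(2n)$. By (5.8), one of them, say $[r-2\ell,r]$, satisfies $\bar G(r-2\ell)\le(1+\varepsilon)\bar G(r)$. Put $\lambda:=\bar G(r)$ and $S:=[r-\ell,r]$.

Define a kernel $P$ on $S$ as follows. From $s$, draw $\delta$. If $\delta>r$, the process is killed. If $s-\delta\in S$, it moves to $s-\delta$. Otherwise it is *reset* to $r$. Since $P1=1-\lambda$, the constant family $z_\lambda$ solves $z_\lambda=L'(Pz_\lambda)$.

Let $q(s)$ be the probability of a reset from $s$, and put $\eta:=\sup_{t\ge\ell}\|u_t-z\|$. The event $s-\ell<\delta\le r$ has probability at most $\varepsilon\lambda$. On any other reset, $\|u_{s-\delta}-u_r\|\le2\eta$. Hence

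$$\|u_s-L'((Pu)_s)\|\le c\,\|(u*G)(s)-(Pu)_s\|\le c\,\big(2\eta\,q(s)+2B\varepsilon\lambda\big).$$

A cycle started at $r$ ends by killing, rather than by a reset, with probability $\lambda U(\ell)$. By (5.8), this is at least $\kappa/(4n)$. So $\sum_jP^jq(r)\le4n/\kappa$, and Lemma (4.1) yields

$$\|u_r-z_\lambda\|\le c^2\big(8n\eta/\kappa+2B\varepsilon\big).$$

Here $\eta\to0$ as $k\to\infty$, and $\varepsilon$ is arbitrary. We can therefore choose $\lambda_k\in[\bar G(2^{k+1}),\bar G(2^k)]$ with $z_{\lambda_k}\to z$ in norm. In particular $L'z=z$. By (5.8), $1\le\lambda_k/\lambda_{k+1}\le4/\kappa^2$ for large $k$.

*Step 3: the intermediate discounts.* Put $y_\lambda:=z_\lambda-z$. Given $\lambda\le\lambda'$, let $p:=\lambda/\lambda'$ and $\phi:=(1-p)z+p\,z_{\lambda'}$. By concavity,

$$\phi\le L'\big((1-\lambda)\phi-p(\lambda'-\lambda)y_{\lambda'}\big)\le L'((1-\lambda)\phi)+c\lambda\|y_{\lambda'}^-\|W.$$

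Lemma (4.1) then gives

$$\frac\lambda{\lambda'}\,y_{\lambda'}\le y_\lambda+c^2\|y_{\lambda'}^-\|W. \tag{5.10}$$

Taking $\lambda'=\lambda_k$ in (5.10) shows that $\|y_\lambda^-\|\to0$ as $\lambda\downarrow0$. Taking $\lambda=\lambda_{k+1}\le\lambda'\le\lambda_k$ then shows that $\|y_{\lambda'}^+\|\to0$ as $\lambda'\downarrow0$. ∎

Part (b) is proved in the Appendix.

*Remark* (5.6). By Karamata's theorem, (1.1) holds when $\bar G$ is regularly varying with index $-\gamma$, $0\le\gamma<1$. It fails for $\gamma=1$ and whenever the mean is finite. So among tails of order $t^{-1/s}$, the equivalence (5.2) holds exactly when $s>1$. Theorem (5.3) needs less: it also covers $s=1$ and irregular tails.

We have not treated ties in (5.1), general state-dependent laws on infinite state spaces, or running costs in Theorems (5.3) and (5.4). Nor have we determined the laws for which the implication from left to right in (5.2) holds by itself.

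## Appendix

*Proof of Lemma* (3.2). Let $T_n$ be the partial sums of independent variables $\delta_i$ with law $G$, and let $N=N(t):=\min\{n:T_n>t\}$. Then $EN=U(t)$.

a. The first identity is the renewal equation. The second says that there is exactly one last epoch in $[0,t]$. By Wald's identity, $U(t)m(t)=E\sum_{i\le N}\min(\delta_i,t)\ge t$.

b. The first claim is Blackwell's theorem. For the second, put $\theta_n:=\bar G(t-T_n)$ for $n<N$, and $\theta_n:=0$ otherwise. On $\{n<N\}$,

$$(\bar G*G-\bar G)(t-T_n)=E[\theta_{n+1}-\theta_n\mid T_n].$$

The sequence $\theta_n$ is nondecreasing up to $N-1$ and then drops to zero. Therefore, for every $s$,

$$(|\bar G*G-\bar G|*U)(t)\le E\sum_n|\theta_{n+1}-\theta_n|\le2E\theta_{N-1}\le2\bar G(s)+2(1_{[0,s]}*U)(t).$$

Let $t\to\infty$ and then $s\to\infty$. ∎

*Proof of Lemma* (3.3). Fix $x$ and write $U_y:=U_{xy}$.

a. If $y$ is transient, $U_y$ is bounded and monotone. If $y$ is recurrent, the visits to $y$ form a delayed renewal process. Its increments have infinite mean, because the recurrent class contains a state with $w_f>0$. Blackwell's theorem applies.

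b. Put $\psi_y:=\bar G*U_y$. For $0\le s\le1$,

$$|\psi_y(t+s)-\psi_y(t)|\le U_y((t,t+1])+\sum_{k\ge0}\big(\bar G(k)-\bar G(k+2)\big)\,U_y((t-k-1,t-k]).$$

By (a) and dominated convergence, it follows that

$$\psi_y(t+s)-\psi_y(t)\to0\quad\text{locally uniformly in }s. \tag{A.1}$$

Part (a) also gives

$$\bar\Gamma*U_y=(\omega+o(1))\psi_y+o(1)\quad\text{whenever }\bar\Gamma/\bar G\to\omega. \tag{A.2}$$

Conditioning on the last epoch in $[0,t]$, and on the epoch that precedes a visit to $y$, we obtain respectively

$$\sum_y\bar H(\cdot|y,f(y))*U_y=1, \tag{A.3}$$

$$\psi_y=1_{\{x=y\}}\bar G+\sum_{y'}Q_f(y|y')\,\psi_{y'}*F(\cdot|y',f(y'),y). \tag{A.4}$$

By (A.2) and (A.3), $\psi_y$ is bounded when $w_f(y)>0$. By (A.1) and (A.4), if $\psi_y$ is bounded and $Q_f(y|y')>0$, then $\psi_{y'}$ is bounded. Every state leads to one with $w_f>0$, so all the $\psi_y$ are bounded.

Now (A.1) and (A.4) show that each cluster point of the vector $(\psi_y(t))_y$ is invariant for $Q_f$, and hence is a multiple of $\mu$. By (A.2) and (A.3), the multiple is $1/\mu(w_f)$. A last use of (A.2) proves the claim. ∎

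*Proof of Lemma* (4.1). Put $W_k:=\rho^kW+b\sum_{i<k}\rho^i$. Then $QW_k\le W_{k+1}$ and $W_k\le cW$. Also $Lv-Lv'\le\sup_aQ(v-v')$. Start from $\phi_s-u_s\le BW$ for some constant $B$. Induction gives

$$\phi_s-u_s\le\sum_{k<n}P^ke(s)\,W_k+B\,P^n1(s)\,W_n.$$

Let $n\to\infty$. The other cases are proved in the same way. ∎

*Proof of Proposition* (4.4). *Finite models.* By Blackwell [2], one stationary policy $f$ is optimal for all small $\lambda$, and $v_\lambda(f)=g/\lambda+z+O(\lambda)$. The inequality $v_\lambda\le D+(1-\lambda)Qv_\lambda$ shows that at each $(x,a)$ one of two things happens: either $Qg>g$, or $Qg=g$ and $D+Qz\ge z+g$. Since $K$ is finite, Assumption (4.2)(b) follows.

*Models satisfying Assumption* (4.3). For Borel $u\in B_W$, the functions $Qu$ and $\hat Qu$ are bounded and continuous in $a$ [7, Ch. 8]. We use the selection theorem of [3]: a Borel function on $K$ with compact sublevel sets in $a$ has a Borel minimum and a Borel minimizer.

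Let $k$ be such a function, with $\min_ak\in B_W$. The value $+\infty$ is allowed. For real $s$, the map

$$u\mapsto\min_a\{k-s+\hat Qu\}$$

is a monotone $\rho$-contraction on the Borel functions in $B_W$. Its fixed point $u_{k,s}$ is continuous in $s$, and $u_{k,s}\ge u_{k,s'}+s'-s$ for $s<s'$. So exactly one value $s=s(k)$ gives $\nu(u_{k,s})=0$. For this value $\hat Qu_{k,s}=Qu_{k,s}$, and hence

$$u_{k,s}+s=\min_a\{k+Qu_{k,s}\}.$$

Taking $k=D$, we obtain a constant $g$ and a function $h$ such that $\Phi:=D+Qh-h-g$ has minimum zero over $a$ at each $x$.

Next take $k_j:=j\Phi-Qh$ for $j=1,2,\dots,\infty$, with $\infty\cdot0=0$. Put $\sigma:=s(k_\infty)$ and $u:=u_{k_\infty,\sigma}$, and let $f$ be a corresponding minimizer. Then

$$\Phi_f=0,\qquad u+\sigma=-Q_fh+Q_fu. \tag{A.5}$$

Fix $s<\sigma$. Minima commute with increasing limits of functions that have compact sublevel sets. Hence the increasing limit of the $u_{k_j,s}$ is a fixed point for $k_\infty$, and so equals $u_{k_\infty,s}$. Since $\nu(u_{k_\infty,s})>0$, the function $y:=u_{k_j,s}$ has $\nu(y)\ge0$ for some finite $j$. Then $\hat Qy\le Qy$, so

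$$y+s\le j\Phi-Qh+Qy\quad\text{on }K.$$

Multiply this by $\lambda\le1/j$ and use $\Phi\ge0$. With $\phi:=g/\lambda+h+s+\lambda y$, the result is

$$\phi\le D+(1-\lambda)Q\phi+\lambda^2Qy.$$

By Lemma (4.1), $v_\lambda\ge g/\lambda+h+s-O(\lambda)W$.

The same computation, starting from (A.5), gives an equality for $f$. Hence $\|v_\lambda(f)-g/\lambda-h-\sigma\|=O(\lambda)$. Since $v_\lambda\le v_\lambda(f)$ and $s<\sigma$ was arbitrary, the proposition holds with $z=h+\sigma$. ∎

*Proof of Theorem* (5.3)(c). Let $G$ have mean $\tau\in(0,\infty)$. Choose $r>0$ and $\varepsilon>0$ such that $\gamma:=1-(1+\varepsilon)G(r)>0$.

In state $0$ the controller may either stay, at cost $1$, or move to state $1$, at cost $0$. State $1$ costs $2+\varepsilon$ and leads back to $0$. When $(1+\varepsilon)(1-\lambda)\ge1$, staying is discount optimal. So $V_\alpha(\pi,0)\ge1/\lambda$ for every $\pi$ and all small $\alpha$.

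For the horizon $t$, consider the policy that moves at the first epoch with remaining time at most $r$, and stays otherwise. If such an epoch occurs, the policy saves at least $\gamma$ in expectation compared with always staying. Hence

$$V(t,0)\le U(t)-\gamma\,\big((\bar G\,1_{[0,r]})*U\big)(t).$$

Since $\alpha\int_0^\infty e^{-\alpha t}U(t)dt=1/\lambda$, it follows from (3.1) that

$$\alpha\int_0^\infty e^{-\alpha t}\big(V(t,\pi,0)-V(t,0)\big)dt\ge\frac{\gamma\alpha}\lambda\int_0^re^{-\alpha s}\bar G(s)ds.$$

As $\alpha\downarrow0$, the right side tends to $\gamma\,m(r)/\tau>0$. So the loss of $\pi$ does not tend to zero. ∎

*Proof of Theorem* (5.4)(b). *A weak law along a subsequence.* Since (1.1) fails, we can choose $s_j\to\infty$ and $K_j\to\infty$ with

$$K_js_j\bar G(s_j)/m(s_j)\to0.$$

Put $t_j:=K_js_j$ and $n_j:=\lceil t_j/m(s_j)\rceil$. Then $n_j\to\infty$ and $n_j\bar G(s_j)\to0$.

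Fix $r>0$. With probability tending to one, none of the first $\lfloor rn_j\rfloor$ holding times exceeds $s_j$. Their sum, after truncation of each at $s_j$, has mean asymptotic to $rt_j$. Its variance is at most $rn_js_jm(s_j)=o(t_j^2)$. Hence $T_{\lfloor rn_j\rfloor}/t_j\to r$ in probability, and therefore

$$N(rt_j)/n_j\to r\quad\text{in probability, for each }r>0. \tag{A.6}$$

Passing to a subsequence, we may assume that $t_j$ and $n_j$ increase strictly and that $n_{j+1}/n_j\to\infty$.

*The model.* An *option* is a pair of integers $(k,l)$ with $2\le k\le l$. Its *fee* is $0$ if $l\le2k$, and $l/\min\{n_j:n_j>k\}$ otherwise.

The states are $o$ and the triples $(k,l,i)$, where $(k,l)$ is an option and $i\ge1$. From any state, the controller may start any option by paying its fee and moving to $(k,l,1)$. From $(k,l,i)$ it may also move to $(k,l,i+1)$ without a fee.

Let $\beta=0$ at the states $(k,l,i)$ with $k\le i\le l$, and $\beta=1$ at all other states. A move from $x$ to $x'$ costs

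$$D:=1+\text{fee}+\beta(x')-\beta(x)\ge0.$$

Assumption (2.4) holds with $W\equiv1$. We take $g=1$ and $z=-\beta$.

*The finite-horizon values converge.* The costs telescope, so

$$0\le V(t,x)-U(t)+\beta(x)\le\inf_{(k,l)}\big\{\text{fee}(k,l)+P[N(t)\notin[k,l]]\big\}. \tag{A.7}$$

Take any sequence of horizons $t\to\infty$, and define $j$ by $t_{j-1}\le t<t_j$. Along a subsequence, one of two cases occurs.

In the first case, $t/t_{j'}\to r\in(0,\infty)$, where $j'$ is $j$ or $j-1$. Use the free option $k=\lceil2rn_{j'}/3\rceil$, $l=2k$.

In the second case, $t/t_{j-1}\to\infty$ and $t/t_j\to0$. For arbitrary $\varepsilon>0$, use $k=n_{j-1}$ and $l=\lceil\varepsilon n_j\rceil$. The fee is at most $\varepsilon+o(1)$.

In both cases $P[N(t)\notin[k,l]]\to0$, by (A.6) and the monotonicity of $N$. So the right side of (A.7) tends to zero, and the right side of (5.2) holds.

*The discounted values do not converge to $z$.* Let $n=n_j$ and $\lambda=1/n$. Then $v_\lambda(o)-1/\lambda+\beta(o)$ is the infimum, over action sequences, of

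$$\sum_{i\ge0}(1-\lambda)^i\big[\text{fee}_i+\lambda\beta(x_{i+1})\big]\ \ge\ \frac13\sum_{i<n}\Big[\text{fee}_i+\frac{\beta(x_{i+1})}n\Big].$$

Split $x_1,\dots,x_n$ into runs, each belonging to one start of an option. Consider a run of length $q\le n$ in the option $(k,l)$.

If $l\le2k$ or $k\ge n$, then $\beta=1$ at no fewer than $q/4$ states of the run. Otherwise the fee is at least $l/n$, while $\beta=0$ at no more than $l$ states of the run. Either way, the run contributes at least $q/(4n)$ to the last sum.

Thus $v_\lambda(o)-1/\lambda-z(o)\ge1/12$ for $\lambda=1/n_j$ and all large $j$, and the left side of (5.2) fails. ∎

## REFERENCES

[1] D. P. BERTSEKAS AND S. E. SHREVE, *Stochastic Optimal Control: The Discrete Time Case,* Academic Press, New York, 1978.

[2] D. BLACKWELL, *Discrete dynamic programming,* Ann. Math. Statist. **33** (1962) 719–726.

[3] L. D. BROWN AND R. PURVES, *Measurable selections of extrema,* Ann. Statist. **1** (1973) 902–912.

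[4] P. CANNARSA, S. GAUBERT, C. MENDICO AND M. QUINCAMPOIX, *Analysis of the vanishing discount limit for optimal control problems in continuous and discrete time,* arXiv:2306.07234.

[5] E. V. DENARDO, *Markov renewal programs with small interest rates,* Ann. Math. Statist. **42** (1971) 477–496.

[6] W. FELLER, *An Introduction to Probability Theory and Its Applications,* Vol. II, 2nd ed., Wiley, New York, 1971.

[7] O. HERNÁNDEZ-LERMA AND J. B. LASSERRE, *Further Topics on Discrete-Time Markov Control Processes,* Springer-Verlag, New York, 1999.

[8] O. HERNÁNDEZ-LERMA AND O. VEGA-AMAYA, *Infinite-horizon Markov control processes with undiscounted cost criteria: from average to overtaking optimality,* Appl. Math. (Warsaw) **25** (1998) 153–178.

[9] A. JAŚKIEWICZ, *On the equivalence of two expected average cost criteria for semi-Markov control processes,* Math. Oper. Res. **29** (2004) 326–338.

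[10] E. KOHLBERG, *Invariant half-lines of nonexpansive piecewise-linear transformations,* Math. Oper. Res. **5** (1980) 366–372.

[11] E. LEHRER AND S. SORIN, *A uniform Tauberian theorem in dynamic programming,* Math. Oper. Res. **17** (1992) 303–307.

[12] O. LEY, E. TOPP AND M. YANGARI, *Some results for the large time behavior of Hamilton-Jacobi equations with Caputo time derivative,* arXiv:1906.06625.

[13] F. LUQUE-VÁSQUEZ AND O. HERNÁNDEZ-LERMA, *Semi-Markov control models with average costs,* Appl. Math. (Warsaw) **26** (1999) 315–331.

[14] A. S. NOWAK AND O. VEGA-AMAYA, *A counterexample on overtaking optimality,* Math. Methods Oper. Res. **49** (1999) 435–439.

[15] O. VEGA-AMAYA, *Average optimality in semi-Markov control models on Borel spaces: unbounded cost and controls,* Bol. Soc. Mat. Mexicana **38** (1993).

[16] O. VEGA-AMAYA, *The average cost optimality equation: a fixed point approach,* Bol. Soc. Mat. Mexicana (3) **9** (2003) 185–195.

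[17] B. ZILIOTTO, *A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games,* Math. Oper. Res. **41** (2016) 1522–1534.
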